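# Lack of robustness of selective reorthogonalization in the restarted Arnoldi method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The L-criterion of Giraud and Langou, with $L<1$, is a robust test for skipping reorthogonalizations in the modified Gram–Schmidt algorithm. We show that in the restarted Arnoldi method it is robust for no $L>0$. For every $0<L\le1$ and every number $p\ge2$ of steps per cycle, we give explicit nonsymmetric matrices on which a defect of the order of the unit round-off $u$ grows to a level independent of $u$ in $O(\log(1/u))$ restarts. This holds for all small enough $u$ and all rounding errors, although every cycle is well conditioned. The worst-case amplification per restart lies between $\sqrt{1+(p-1)L^2}$ and $\frac12+\sqrt{\frac14+pL^2}$ for modified Gram–Schmidt, and between $1+(p-2)L^2$ and $1+pL^2$ for classical Gram–Schmidt. On related matrices, any rule that keeps the loss of orthogonality below $\sqrt u$ can skip only an arbitrarily small fraction of the reorthogonalizations that the L-criterion skips. Without restarts, we prove that the L-criterion with $L\le1$ is also robust for classical Gram–Schmidt.

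## Introduction

A *sweep* of the classical (CGS) or modified (MGS) Gram–Schmidt algorithm orthogonalizes a vector $a$ against the columns of a matrix $V$. It returns coefficients $r$ and a remainder $w$ of norm $\beta$. For a numerically nonsingular set of vectors, two sweeps per vector give orthogonality to working precision [7]. Selective reorthogonalization tries to save the second sweep. The K-criterion [3, 11] skips it when $\|a\|\le K\beta$, and the L-criterion of Giraud and Langou [6] skips it when $\|r\|_1\le L\beta$.

Giraud and Langou proved that MGS with $L<1$ computes an orthogonal factor to working precision for every numerically nonsingular matrix. They gave numerical counterexamples for $L=1.03$ and for values of $K$ down to $1.05$, and they left the case of CGS open.

A major use of such criteria is in restarted eigensolvers [8, 9], which are based on implicit restarting [12] or on its Krylov–Schur form [13]. A *cycle* of the Krylov–Schur method appends $p$ vectors to the basis. The *restart* keeps the last vector and the locked (converged) vectors, and multiplies the remaining block by a small matrix with orthonormal columns. The backward stability of the method rests on the orthogonality of the basis [1, 13]. Algorithm 1 is the case of one locked vector $z$ and one retained Ritz vector $y$.

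**Algorithm 1 (restarted Arnoldi, $R$ cycles)**

```
orthogonalize Ay against [z, y], giving v_1
θ, b = coefficients of Ay on y and v_1
for i = 0 to R-1 do
    column 0 of H = θ e_0 + b e_1
    for j = 1 to p do
        orthogonalize A v_j against [z, y, v_1, ..., v_j], giving v_{j+1}
        column j of H = coefficients of A v_j on y, v_1, ..., v_{j+1}
    end for
    B = rows 0, ..., p of H
    θ, ξ = eigenvalue of B of largest modulus, and a unit eigenvector
    y = [y, v_1, ..., v_p] ξ,   b = h_{p+1,p} ξ_p,   v_1 = v_{p+1}
end for
```

Here "orthogonalize" means one or two sweeps followed by a normalization.

We ask how much of the guarantee of [6] survives restarting. The L-criterion essentially prevents the largest *entry* of $V^TV-I$ from growing, but it lets one error be copied into many entries. A restart can then add the copies together.

In section 1, we bound this effect. The case of a single cycle answers the question of [6] about CGS. In section 2, we construct matrices on which the restart adds the copies together in every cycle, so that the bound is nearly attained. In section 3, we extend the lower bound to every rule for choosing the second sweeps.

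Building a matrix around a prescribed Krylov run is a known technique in exact arithmetic [4, 14], and Embree [5] showed that exact shifts can fail to deliver the wanted eigenvalue. Our run must in addition persist under arbitrary rounding errors. We obtain this by making the restart polynomial of the underlying operator an isometry. Loss of orthogonality in restarted solvers is discussed in [1, 8, 15], but we know of no earlier lower bound of the present kind.

We use the standard model of floating-point arithmetic: every operation, including the square root, has relative error at most $u$, and there is no underflow or overflow. Vectors have length $N$, and $\varepsilon=Nu$. The small eigenvalue problem is solved backward stably: the computed Schur vectors and Ritz values are, to relative normwise accuracy $O(\varepsilon)$, those of a matrix $B+O(\varepsilon\|B\|)$. The norm $\|\cdot\|$ is the 2-norm, and the *loss* of $V$ is $\|V^TV-I\|$.

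## 1. Upper bound for the loss of orthogonality in one cycle

In this section all quantities are computed ones, the basis has at most $m$ columns, and $O(\cdot)$ hides polynomials in $m$. Any number of vectors may be locked or retained.

### 1.1. Errors in a sweep

Let $E=V^TV-I$ and $\eta=\|E\|\le1/2$. Put $\hat E=E$ for CGS. For MGS, let $\hat E$ be the upper triangular part of $E$, including the diagonal. One sweep satisfies

$$w=a-Vr+O(\varepsilon\|a\|),\qquad (I+E-\hat E)\,r=V^Ta+O(\varepsilon\|a\|).\tag{1.1}$$

For CGS these are the usual bounds for two matrix–vector products. For MGS, the second relation says that $r_k$ is the inner product of $v_k$ with $a-\sum_{l<k}r_lv_l$. The intermediate vectors have norm $O(\|a\|)$ because $\|I-v_kv_k^T\|\le1$. These relations go back to Björck [2] and Ruhe [10]. Together they give

$$V^Tw=-\hat Er+O(\varepsilon\|a\|).\tag{1.2}$$

The symmetric part of $I+E-\hat E$ is at least $I/2$, so its inverse has norm at most 2.

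**Lemma 1.1.** *Suppose that $0<\|a\|\le\kappa\operatorname{dist}(a,\operatorname{range}V)$, with $\kappa\varepsilon$ below a suitable inverse polynomial in $m$. The new basis vector $v$ satisfies $\|v\|^2=1+O(\varepsilon)$ and*

$$V^Tv=-\hat Er/\beta+O(\varepsilon)\quad\text{after one sweep with }\|r\|=O(\beta),\tag{1.3}$$

$$V^Tv=O(\varepsilon+\kappa\eta^2)\quad\text{after two sweeps.}\tag{1.4}$$

*Proof.* The bound on $\|v\|$ is standard. If $\|r\|=O(\beta)$, then $\|a\|=O(\beta)$ by (1.1), and (1.3) follows from (1.2).

Let $r',w',\beta'$ come from a second sweep. By (1.2) and (1.1), both $V^Tw$ and $r'$ are $O((\eta+\varepsilon)\|a\|)$. Hence $\|w\|=O(\beta'+(\eta+\varepsilon)\|a\|)$, and (1.2) gives

$$V^Tw'=O\big(\varepsilon\beta'+(\eta+\varepsilon)^2\|a\|\big).$$

By (1.1), $\beta'\ge\|a\|/(2\kappa)$. Dividing by $\beta'$ gives (1.4). ∎

### 1.2. Amplification under the L-criterion

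**Theorem 1.2.** *There is a polynomial $P$ with the following property. Let $0\le L\le1$. Append $p$ vectors to a basis of loss $\eta$, skipping the second sweep only when the L-criterion holds. Suppose that each vector $a$ satisfies $0<\|a\|\le\kappa\operatorname{dist}(a,\operatorname{range}V)$ for the current basis $V$, and that $P(m)\kappa(\eta+\varepsilon)\le1$. Then the extended basis and the restarted basis have loss at most*

$$\Gamma\eta+P(m)(\varepsilon+\kappa\eta^2),\qquad 
\Gamma=\begin{cases}\frac12+\sqrt{\frac14+pL^2}&\text{for MGS},\\[2pt] 1+pL^2&\text{for CGS}.\end{cases}$$

*Proof.* Let $M$ be the largest modulus of an entry of the current $E$. By Lemma 1.1, the new column of $E$ above the diagonal is $-\hat Eg+f$ with $\|g\|_1\le L$, where $g=0$ after two sweeps. The entries of $f$ and the new diagonal entry are at most $P_0(m)(\varepsilon+\kappa M^2)$ in modulus, for some polynomial $P_0$.

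Since $L\le1$, one step increases $M$ by at most this amount. Put $M_*=2(\eta+pP_0\varepsilon)$. For $P$ large enough, $2pP_0\kappa M_*\le1$ and $mM_*\le1/2$. By induction, $M\le M_*$ throughout the cycle.

By linearity, the final $E$ is therefore within $O(\varepsilon+\kappa\eta^2)$ of the matrix obtained with the same vectors $g$, with $f=0$, and with zero new diagonal entries. We write this matrix as

$$\begin{pmatrix}E_0&F\\F^T&G\end{pmatrix},\qquad\|E_0\|=\eta,\quad G\in\mathbb R^{p\times p}.$$

Each column of $F$ combines earlier columns of $F$ and possibly truncated columns of $E_0$, with coefficients of 1-norm at most $L$. By induction it has norm at most $L\eta$. Hence $\|F\|\le\sqrt p\,L\eta$.

An entry of $G$ above the diagonal has the form $-\sum_l\hat E_{kl}g_l$, where $k$ is the index of a new vector. For MGS only indices $l\ge k$ contribute, so $G=0$ by induction. For CGS every $\hat E_{kl}$ involved is at most $L\eta$ in modulus. The entries of $G$ are then at most $L^2\eta$, and $\|G\|\le pL^2\eta$.

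The norm of the block matrix is thus at most $\eta$ times the norm of

$$\begin{pmatrix}1&\sqrt p\,L\\ \sqrt p\,L&0\end{pmatrix}\quad\text{or}\quad\begin{pmatrix}1&\sqrt p\,L\\ \sqrt p\,L&pL^2\end{pmatrix},$$

and this norm is $\Gamma$. Up to $O(\varepsilon)$, the restart replaces $E$ by an orthogonal compression, which does not increase its norm. ∎

### 1.3. Consequences with and without restarts

**Corollary 1.3.** *There is a polynomial $P_1$ such that, if $A\in\mathbb R^{N\times n}$ and $P_1(n)\varepsilon\kappa_2(A)\le1$, then both CGS and MGS with the L-criterion, $0\le L\le1$, compute a Q-factor of loss at most $P_1(n)\varepsilon$.*

*Proof.* Start from the normalized first column and apply Theorem 1.2 with $p=1,2,\dots,n-1$ in turn. By (1.1), the vectors already computed span the same space as the corresponding columns of a matrix $A+O(\varepsilon\|A\|)$. The next column is therefore at distance at least $\sigma_{\min}(A)/2$ from this space, and we may take $\kappa=2\kappa_2(A)$. ∎

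Now let $\eta_i$ be the loss after $i$ restarts. If Theorem 1.2 applies and $RP(m)\kappa\eta_i\le1$ in each of $R$ cycles, then

$$\eta_R\le3\,\Gamma^R\big(\eta_0+RP(m)\varepsilon\big).\tag{1.5}$$

Full reorthogonalization corresponds to $L=0$ and $\Gamma=1$. For $L>0$ the bound is exponential in $R$, and we show next that this growth occurs.

## 2. Lack of robustness of the L-criterion under restarts

### 2.1. Description of the counterexample matrices

Fix $p\ge2$ and $0<\alpha\le c\le1$, and put

$$d=p-1,\qquad\gamma=\sqrt{1+d\alpha^2},\qquad b=\frac{\alpha}{150},\qquad\xi=\frac1\gamma(1,0,\alpha,\dots,\alpha)^T\in\mathbb R^{p+1}.$$

With indices starting at 0, define the $(p+2)\times(p+1)$ Hessenberg matrix $H$ by

$$\begin{aligned}
He_0&=e_0+be_1,\\
He_j&=\tfrac12(e_{j+1}-ce_0),\qquad1\le j<p,\\
He_p&=\tfrac{(p-2)c}{2}e_0-\tfrac1{150}e_1+e_2+\tfrac12(e_3+\dots+e_p)+\tfrac{\gamma}{150}e_{p+1}.
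\end{aligned}$$

Padding $\xi$ with a zero when needed, we check directly that

$$H\xi=\xi+be_{p+1}.\tag{2.1}$$

Name the coordinate vectors of $\ell^2$, in order,

$$y^0,\ v_1^0,\dots,v_p^0,\ v_1^1,\dots,v_p^1,\ v_1^2,\dots$$

Define recursively $V^i=[y^i,v_1^i,\dots,v_p^i,v_1^{i+1}]$ and $y^{i+1}=V^i\xi$. Every $V^i$ has orthonormal columns. Let $T$ be the infinite Hessenberg matrix with

$$Ty^0=V^0He_0,\qquad Tv_j^i=V^iHe_j\quad(1\le j\le p).$$

The coordinates of $y^i$ on the vectors $v_j^l$, $l<i$, are at most $\gamma^{-(i-l)}$. Hence $|T|$ has bounded row and column sums, and is a bounded operator.

With $T_n$ the leading $n\times n$ block of $T$, our matrices are

$$A(p,c,\alpha,R)=\operatorname{diag}(2,\;T_{pR+2}),\qquad N=pR+3.$$

Their norms are bounded independently of $R$. Rounding their entries only adds to the $O(\varepsilon)$ error of a matrix–vector product. We write $e_*$ for the first coordinate vector of $\mathbb R^N$, and $\Pi$ for the projection that deletes this coordinate.

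### 2.2. Statement of the result

From now on, computed quantities carry an overbar. The vectors at the start of cycle $i$ are $z,\bar y^i,\bar v_1^i$, and $\omega_i$ is their loss. For $\alpha=c$, put

$$\hat\gamma=\frac{1+2dc^2}{\gamma^2}\ \text{ for MGS},\qquad \hat\gamma=\gamma^2-\frac{dc^4}{\gamma^2}\ \text{ for CGS}.$$

Both values exceed 1, and the second exceeds $1+(p-2)c^2$.

**Theorem 2.1.** *Run Algorithm 1 on $A(p,c,c,R)$ with MGS or CGS. Use the L-criterion with $c<L\le10$, or the K-criterion with $\sqrt{1+c^2}<K\le10$. Fix $\rho>1$, with $\rho<\gamma$ in case (a) and $\rho<\hat\gamma$ in case (b).*

*There are constants $\delta\in(0,1)$, $C\ge1$ and $u_0>0$, depending only on $p,c,\rho$ and the threshold, with the following property. Let $u\le u_0$ and $R\le u^{-1/3}$. Then, whatever the rounding errors, for every $i\le R$ such that $\omega_0,\dots,\omega_{i-1}\le\delta$:*

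*(a) if $z=e_*+ty^0$ and $\bar y^0=y^0$, with $0<t\le u$, then $|z^T\bar y^i|\ge\rho^it$;*

*(b) if $z=e_*$ and $\bar y^0=(1+s)y^0$, with $C\varepsilon\le s\le\delta$, then $\big|\|\bar y^i\|^2-1\big|\ge\rho^is$.*

*Every vector $a$ orthogonalized up to that point satisfies $\|a\|\le C\operatorname{dist}(a,\operatorname{range}V)$.*

Take $t$ of order $u$, or $s$ of order $\varepsilon$. The loss then exceeds $\delta$ within $\log(1/u)/\log\rho+O(1)$ restarts, on a matrix of order $O(\log(1/u))$. Hence (1.5) cannot hold with a base smaller than $\rho$, even with further polynomial factors in $N$. Letting $c$ tend to $L\le1$ gives Table 1.

*Table 1. Bounds for the smallest base $\Gamma$ that is valid in (1.5).*

| | Lower bound | Upper bound | $p=20$, $L=0.99$ |
|---|---|---|---|
| MGS | $\sqrt{1+(p-1)L^2}$ | $\frac12+\sqrt{\frac14+pL^2}$ | between 4.4 and 5.0 |
| CGS | $1+(p-2)L^2$ | $1+pL^2$ | between 18.6 and 20.7 |

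The lower bound in the first row also holds for CGS.

In case (b) the vector $z$ is inert, so locking is not needed, but the initial defect is a hypothesis. In case (a), binary IEEE arithmetic with rounding to nearest produces the defect by itself. Let $h\le c$ be a fixed power of two and let $t=hu/4$. Then $z$ is a unit eigenvector of $A$ to working precision. Orthogonalize the starting vector $he_*+y^0$ against $z$. The coefficient is $fl(h+t)=h$, and the remainder is exactly $y^0$, since $fl(1-ht)=1$. Both criteria accept this result.

The proof occupies sections 2.3–2.7. The constants in $O(\cdot)$ now depend only on $p,c,\alpha$, and never on $u$, $R$ or $i$. Sections 2.3–2.5 allow any $\alpha\le c$ and any choice of second sweeps.

### 2.3. The run in exact arithmetic

Define $\pi_0=1$, $\pi_1(\lambda)=(\lambda-1)/b$, and $\pi_{j+1}=2\lambda\pi_j+c$ for $1\le j<p$. Put $\psi=\sum_{j=0}^p\xi_j\pi_j$, a polynomial of degree $p$. Let $B$ consist of the rows $0,\dots,p$ of $H$.

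**Lemma 2.2.** *The eigenvalue 1 of $B$ is simple, with eigenvector $\xi$, and all other eigenvalues have modulus less than 1. Moreover, $\psi(1)\ge\gamma$, and $S=\psi(T)$ is an isometry with $Sy^i=y^{i+1}$ and $Sv_j^i=v_j^{i+1}$.*

*Proof.* We have $\pi_j(B)e_0=e_j$. Thus $e_0$ is cyclic and $\psi(B)e_0=\xi$. Since $B\xi=\xi$, the characteristic polynomial of $B$ is a multiple of $(\lambda-1)\psi(\lambda)$. Explicitly,

$$\gamma\psi(\lambda)=150(\lambda-1)\sum_{j=1}^d(2\lambda)^j+\Big[1+\alpha c\sum_{l=0}^{d-1}(d-l)(2\lambda)^l\Big].$$

In particular, $\gamma\psi(1)\ge1+d\alpha c\ge\gamma^2$.

On $|\lambda|=3/4$, the first sum has modulus at least $\frac35((3/2)^d-1)\ge\frac15(3/2)^d$. The first term therefore has modulus at least $7.5(3/2)^d$. The bracket has modulus at most $1+6(3/2)^d\le7(3/2)^d$. By Rouché's theorem, $\psi$ has $d$ zeros in $|\lambda|<3/4$. Since $\psi(3/4)<0<\psi(1)$, its remaining zero lies in $(3/4,1)$.

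By (2.1) and induction, $Ty^i=y^i+bv_1^i$ for all $i$. Thus $v_j^i=\pi_j(T)y^i$ and $y^{i+1}=Sy^i$. As $S$ commutes with $T$, also $Sv_j^i=v_j^{i+1}$. So $S$ maps the coordinate basis to an orthonormal family. ∎

Started from $z=e_*$ and $y^0$, the exact algorithm therefore produces $V^i$ and the same matrix $H$ in every cycle. The Ritz residual stays equal to $b$.

At the steps $1,\dots,p-1$ we have $\|r\|_1/\beta=c$ and $\|a\|/\beta=\sqrt{1+c^2}$. The criteria of Theorem 2.1 skip the second sweep there. At the initial step $\|r\|/\beta\ge150$, and at step $p$,

$$\|r\|/\beta\ge150\sqrt{(p+2)/(4p)}>75.$$

At these steps the criteria perform the second sweep.

### 2.4. Distance between the computed run and the exact run

Let $z=e_*+ty^0$ with $|t|\le u$, let $\bar y^0\in\operatorname{span}(e_*,y^0)$, and put

$$D_i=\|\bar y^0-y^0\|+\varepsilon+\sum_{l<i}(\omega_l+\varepsilon).$$

The error relations are invariant under a change of sign of the Ritz vector, so we take $\bar\xi_0\ge0$.

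**Lemma 2.3.** *There is $\delta_1>0$ such that the following holds for any choice of second sweeps. If $D_i\le\delta_1$, then $\bar y^i$, $\bar v_1^i$ and, for $i<R$, all quantities computed in cycle $i$ are within $O(\sqrt{D_i})$ of their exact values.*

*Proof.* Let $(\bar\theta_i,\bar b_i)$ be the values of $(\theta,b)$ at the start of cycle $i$, and put

$$\Delta_i=\|\bar y^i-y^i\|+\|\bar v_1^i-v_1^i\|,\qquad f_i=(T-\bar\theta_i)\Pi\bar y^i-\bar b_i\Pi\bar v_1^i.$$

We prove by induction that $\Delta_i\le C_1\sqrt{D_i}$ and $\|f_i\|\le C_2\varepsilon$. The constants are chosen in the order $C_2,C_1,\delta_1$. The initial step gives $\Delta_0=O(D_0)$ and $f_0=O(\varepsilon)$.

Because $A$ is Hessenberg, $\bar v_j^i$ vanishes exactly beyond the coordinate $v_j^i$. Likewise $\bar y^i$ vanishes from the coordinate $v_1^i$ on.

*Step 1: a crude bound.* Comparing $f_i$ with $Ty^i=y^i+bv_1^i$ gives $(\bar\theta_i,\bar b_i)=(1,b)+O(\Delta_i+\|f_i\|)$. A cycle consists of a bounded number of products with a bounded operator, sweeps and normalizations, followed by the computation of a simple dominant eigenpair. All of these are Lipschitz near the exact data, uniformly in $i$. In the exact run a second sweep has zero coefficients.

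Hence everything computed in cycle $i$ is within $O(\Delta_i+\|f_i\|+\varepsilon)$ of its exact value. The final choice of $\delta_1$ makes this smaller than any prescribed constant. Only that fact is used in steps 2–4, so their constants do not depend on $C_1$. In particular, Lemma 1.1 applies with $\kappa=O(1)$, and the full basis of the cycle has loss $O(\omega_i+\varepsilon)$.

*Step 2: the residual.* By (1.1), the columns $1,\dots,p$ of the Arnoldi relation hold up to $O(\varepsilon)$. The terms in $z$ can be dropped after projection, since $\|\Pi z\|\le u$. Multiplying by $\bar\xi$ gives $f_{i+1}=\bar\xi_0f_i+O(\varepsilon)$. As $\bar\xi_0\le(1+1/\gamma)/2<1$, a large enough $C_2$ is preserved. With $W=\Pi[\bar y^i,\bar v_1^i,\dots,\bar v_p^i,\bar v_1^{i+1}]$, we now have

$$TWe_j=W\bar He_j+O(\varepsilon)\quad(0\le j\le p),\qquad W^TW=I+O(\omega_i+\varepsilon).\tag{2.2}$$

For the second relation, note that each deleted coordinate is within $O(u)$ of an inner product with $z$.

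*Step 3: the last vector.* Let $\sigma_i=(v_1^i)^T\bar v_1^i$, which is positive by step 1. Applying (2.2) up to $p$ times, starting from column 1, gives

$$S\,\Pi\bar v_1^i=Wg+O(\varepsilon)$$

for some $g\in\mathbb R^{p+2}$. Since $S$ is an isometry, $\|g\|\le1+O(\omega_i+\varepsilon)$.

Take the inner product with $v_1^{i+1}=Sv_1^i$. Only the last column of $W$ has a nonzero coordinate there, so $\sigma_i=g_{p+1}\sigma_{i+1}+O(\varepsilon)$. Therefore

$$\sigma_{i+1}\ge\sigma_i-O(\omega_i+\varepsilon).$$

Summing over the cycles gives $1-\sigma_{i+1}\le O(D_{i+1})$. Since $\|\bar v_1^{i+1}\|^2=1+O(\varepsilon)$, we get $\|\bar v_1^{i+1}-v_1^{i+1}\|=O(\sqrt{D_{i+1}})$.

*Step 4: the Ritz vector.* The closed span $\mathcal H$ of $y^{i+1}$ and of the $v_j^l$ with $l\ge i+1$ is invariant under $T$. The orthogonal projector $Q$ onto $\mathcal H^\perp$ therefore satisfies $QT=QTQ$. Put $q=Q\Pi\bar y^{i+1}$. Since $Qv_1^{i+1}=0$, steps 2 and 3 give

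$$QTq=\bar\theta_{i+1}q+O(\sqrt{D_{i+1}}),\qquad\text{hence}\qquad QSq=\psi(\bar\theta_{i+1})\,q+O(\sqrt{D_{i+1}}).$$

Now $\|QSq\|\le\|q\|$, while $\psi(\bar\theta_{i+1})\ge(1+\gamma)/2>1$ by step 1. Thus $q=O(\sqrt{D_{i+1}})$.

Because of its zero coordinates, the component of $\Pi\bar y^{i+1}$ in $\mathcal H$ is a multiple of $y^{i+1}$. The multiplier is positive by step 1. Also $\|\Pi\bar y^{i+1}\|=1+O(\omega_i+\varepsilon)$, and the deleted coordinate is $O(\omega_i+\varepsilon)$. Hence $\|\bar y^{i+1}-y^{i+1}\|=O(\sqrt{D_{i+1}})$.

Steps 3 and 4 determine $C_1$ and close the induction. The lemma then follows from step 1. ∎

### 2.5. Orthogonality to the locked vector

An absolute error of size $\varepsilon$ could cancel a defect of size $u$, so we need a recurrence with relative errors. Put

$$x_i=z^T\bar y^i,\qquad x_i'=z^T\bar v_1^i,\qquad X_i=|x_i|+|x_i'|+|t|.$$

Let $k_i$ be the number of steps among $1,\dots,p-1$ of cycle $i$ that use a single sweep.

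**Lemma 2.4.** *If $D_i\le\delta_1$ and $i<R$, then*

$$x_{i+1}=\frac{1+k_i\alpha c}{\gamma}\,x_i+O(\sqrt{D_i}\,X_i),\tag{2.3}$$

$$|x'_{i+1}|\le|x_i'|/\gamma+O(|x_i|+\sqrt{D_i}\,X_i).\tag{2.4}$$

*If step $p$ uses two sweeps, then $x'_{i+1}=O(\sqrt{D_i}\,X_i)$. Moreover $x_0'=O(|x_0|+|t|)$, with an extra factor $\sqrt{D_0}$ if the initial step uses two sweeps.*

*Proof.* The first coordinates of $\bar y^i$ and $\bar v_1^i$ are $O(X_i)$, and multiplication by $A$ only doubles this coordinate, up to a relative error.

Consider a sweep in which $a$ and all basis vectors other than $z$ have first coordinate $O(X_i)$. As $z$ comes first, its coefficient is $z^Ta+O(\varepsilon X_i)=O(X_i)$, for both CGS and MGS. The first coordinate of $w$ is then a sum of terms of size $O(X_i)$, so its rounding error is $O(\varepsilon X_i)$. The errors in the other coordinates are $O(\varepsilon)$, and they enter $z^Tw$ with a factor $t$. Since $\|z\|^2=1+t^2$, we obtain, with $\bar v_0=\bar y^i$,

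$$z^Tw=-\sum_{l\ge0}\bar r_l\,z^T\bar v_l+O(\varepsilon X_i).$$

By induction this applies to every sweep of the cycle. For the same reason, normalization and restart add only $O(\varepsilon X_i)$ to inner products with $z$.

We insert the coefficients given by Lemma 2.3. Up to $O(\sqrt{D_i}X_i)$, the inner product of $z$ with the new vector is

- $0$ after two sweeps;
- $cx_i$ after one sweep at a step $j<p$;
- $x_i'/\gamma+O(|x_i|)$ after one sweep at step $p$.

This proves the claims about $x'_{i+1}$. Combining the inner products with the weights $\xi$, where $\xi_1=0$, gives (2.3). The same argument covers the initial step. ∎

### 2.6. Norm of the Ritz vector

We return to the setting of Theorem 2.1 and assume $D_i\le\delta_1$. After reducing $\delta_1$, the criterion takes the same decisions as in the exact run. Thus $k_i=d$, and the factor in (2.3) is $\gamma$.

Put $s_i=\|\bar y^i\|^2-1$. By (1.3), the following hold up to $O(\sqrt{D_i}\,\omega_i+\varepsilon)$, for distinct $j,l\in\{2,\dots,p\}$:

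$$(\bar y^i)^T\bar v_j^i=cs_i,\qquad(\bar v_l^i)^T\bar v_j^i=\begin{cases}0&\text{for MGS},\\c^2s_i&\text{for CGS}.\end{cases}$$

Evaluating the corresponding quadratic form at $\xi$ gives

$$s_{i+1}=\hat\gamma s_i+O(\sqrt{D_i}\,\omega_i+\varepsilon).\tag{2.5}$$

### 2.7. Conclusion of the proof

It remains to show that $D_i$ stays small for as long as the loss does. Split the Gram errors into

$$\mu_i=|x_i|+|s_i|,\qquad\nu_i=|x_i'|+|(\bar y^i)^T\bar v_1^i|+\big|\|\bar v_1^i\|^2-1\big|.$$

Then $\omega_i\le\mu_i+\nu_i+u^2$ and $\mu_i+\nu_i\le5\omega_i$. Step $p$ uses two sweeps, so (1.4) gives

$$\nu_{i+1}=O(\omega_i^2+\varepsilon).\tag{2.6}$$

Also $\omega_i=O(\sqrt{D_i})$ by Lemma 2.3. With $\gamma_*=\min(\gamma,\hat\gamma)>1$, relations (2.3), (2.5) and (2.6) yield

$$\mu_{i+1}-\nu_{i+1}\ge\gamma_*\mu_i-O(\sqrt{D_i}\,\omega_i+\varepsilon).\tag{2.7}$$

For $\delta_1$ small enough there is therefore a constant $c_0>0$ with

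$$(\mu_{i+1}-\nu_{i+1})-(\mu_i-\nu_i)\ge c_0\,\omega_i-O(\varepsilon).$$

Summing over the cycles before $i$ gives $\sum_{l<i}\omega_l=O(\omega_0+\omega_i+i\varepsilon)$. Since $\omega_0=O(D_0)$,

$$D_{i+1}=O(D_0+\omega_i+N\varepsilon).$$

Here $N\varepsilon=O(u^{1/3})$ and $D_0\le\delta+\varepsilon$. We choose $\delta$ and $u_0$ so small that $D_0\le\delta_1$, and that $D_i\le\delta_1$ and $\omega_i\le\delta$ imply $D_{i+1}\le\delta_1$. All the estimates above then hold until the loss exceeds $\delta$. The last assertion of the theorem follows from Lemma 2.3.

In case (a), $x_0=t$ and $|x_0'|\le t$. Suppose that $|x_i|\ge t$ and $|x_i'|\le|x_i|$, so that $X_i\le3|x_i|$. Provided $\delta_1$ was taken small enough in terms of $\rho$, Lemma 2.4 gives $|x_{i+1}|\ge\rho|x_i|$ and $|x'_{i+1}|\le|x_i|$. This proves (a).

In case (b), all first coordinates of the vectors other than $z$ remain zero. Hence $x_i=0$, and (2.7) holds with $\hat\gamma$ in place of $\gamma_*$. For $\delta_1$ small enough, it gives

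$$\mu_{i+1}-\nu_{i+1}\ge\rho(\mu_i-\nu_i)-C_3\varepsilon$$

for a constant $C_3$. The quantity $\mu_i-\nu_i-C_3\varepsilon/(\rho-1)$ is thus at least $\rho^i$ times its initial value. Since $\mu_0\ge2s$ and $\nu_0=O(s^2+\varepsilon)$, this initial value is at least $s$ for $C$ large and $\delta$ small. This proves (b). ∎

### 2.8. From the level $\delta$ to the level $1/2$

The matrices of Theorem 2.1 work in every arithmetic, but $\delta$ may be small. If a few columns may depend on the arithmetic, the loss can be made large.

**Proposition 2.5.** *In Theorem 2.1(a), fix a deterministic implementation in which $fl(Av)$ does not depend on the columns of $A$ that multiply zero entries of $v$. There is a constant $C'$, independent of $u$, such that the following holds for $u$ small enough and $R\ge\log(1/t)/\log\rho+C'$. By changing at most $C'$ columns of $A$, we obtain a matrix of norm at most $C'$ on which some computed basis has loss greater than $1/2$.*

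*Proof.* Stop at the first $i$ with $\omega_i>\delta$. By (2.6), with $\delta$ small enough, $\mu_i\ge\delta/2$. Fix $c_1\in(0,1)$ with $c_1<L$ or $1+2c_1<K$, according to the criterion in use.

We first show how to prescribe one step. Suppose that the current basis $V$ has loss at most $1/2$ and vanishes beyond coordinate $n$. Suppose also that its last vector $v$ has $n$th coordinate at least $1/2$, and that column $n$ of $A$ has not yet been used. These conditions hold at the stopping time. Given $r$ and $\beta>0$ with $\|r\|_1\le c_1\beta$, put

$$w=\zeta e_{n+1}-V(I+E)^{-1}\hat Er,\qquad a=Vr+w.$$

The second term of $w$ has norm at most $c_1\beta/\sqrt2$. We can therefore choose $\zeta\ge\beta/\sqrt2$ so that $\|w\|=\beta$.

Redefine column $n$ of $A$ so that $Av=a$, and round it. Since $V^Ta=(I+E-\hat E)r$, relation (1.1) shows that the sweep returns $r$ and $w$ up to $O(\varepsilon)$. As $\|a\|\le(1+2c_1)\beta$, the second sweep is skipped. Unless the loss now exceeds $1/2$, the same conditions hold at $n+1$.

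At the steps $j<p$ of each further cycle, take $\beta=1$ and a single nonzero coefficient $-c_1$ on $\bar y$. Let $\xi'$ be the vector $\xi$ for $\alpha=c_1$. At step $p$, take the coefficients $M\xi'$ on $[\bar y,\bar v_1,\dots,\bar v_p]$, zero on $z$, and $\beta=M\|\xi'\|_1/c_1$.

For large $M$ and small $u$, the matrix $\bar B/M$ is close to $\xi'e_p^T$. The only nonzero eigenvalue of this matrix is simple and has eigenvector $\xi'$. The computed eigenvector is thus as close to $\xi'$ as we wish.

Relation (1.3) is valid up to loss $1/2$. As in sections 2.5 and 2.6, it shows that the cycle multiplies $x_i$ and $s_i$ by the values of $\gamma$ and $\hat\gamma$ that correspond to $\alpha=c=c_1$. The errors can be made an arbitrarily small multiple of $\delta$. Hence $\mu_i$ grows by a fixed factor greater than 1 per cycle.

Since $\mu_i\le1$ while the loss is at most $1/2$, the process ends after a number of cycles bounded independently of $u$. The successive values of $M$, the new columns and the constants in $O(\varepsilon)$ are therefore bounded as well. ∎

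## 3. What about other criteria?

A more elaborate criterion might use the history of the run, random choices, or the exact value of $V^TV$. The next theorem covers all of these, because the matrix is fixed and the bound holds for every sequence of decisions.

**Theorem 3.1.** *Let $p\ge2$ and $0<\alpha\le c\le1$. There is $\delta_2>0$, depending only on $p,c,\alpha$, with the following property. Run Algorithm 1 on $A(p,c,\alpha,R)$ from $z=e_*$ and $\bar y^0=y^0+ue_*$, with MGS or CGS and any choice of second sweeps. If $\omega_i\le\tau$ for $0\le i\le R$, where $R^5(\tau+\varepsilon)\le\delta_2$, then*

$$\frac1{(p-1)R}\sum_{i<R}k_i\ \le\ \frac{\log\gamma+R^{-1}\log(2\tau/u)}{\log(1+(p-1)\alpha c)}.\tag{3.1}$$

*Proof.* We have $D_i=O(R(\tau+\varepsilon))$, so $\sqrt{D_i}=O(\sqrt{\delta_2}R^{-2})$. Lemma 2.4 therefore applies with $t=0$. Put

$$G_i=u\prod_{l<i}\frac{1+k_l\alpha c}{\gamma},\qquad\tilde x_i=\frac{x_i}{G_i},\qquad\tilde x_i'=\frac{|x_i'|}{G_i}.$$

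Then $\tilde x_0=1$ and $\tilde x_0'=O(1)$. Since $G_{i+1}\ge G_i/\gamma$, relations (2.3) and (2.4) give

$$\begin{aligned}
|\tilde x_{i+1}-\tilde x_i|&=O(\sqrt{\delta_2}R^{-2})\,(|\tilde x_i|+\tilde x_i'),\\
\tilde x'_{i+1}&\le\big(1+O(\sqrt{\delta_2}R^{-2})\big)\tilde x_i'+O(|\tilde x_i|).
\end{aligned}$$

As long as $|\tilde x_l-1|\le1/2$ for all $l\le i$, the second line gives $\tilde x_i'=O(R)$. The first line then bounds each increment of $\tilde x$ by $O(\sqrt{\delta_2}/R)$. For $\delta_2$ small enough, induction yields $\tilde x_R\ge1/2$. Hence $\tau\ge|x_R|\ge G_R/2$.

By concavity, $\log(1+k\alpha c)\ge(k/d)\log(1+d\alpha c)$ for $0\le k\le d$. Taking logarithms gives (3.1). ∎

Take $\tau=\sqrt u$ and $R=\lceil\log^2(1/u)\rceil$. As $u\to0$, the right-hand side of (3.1) tends to

$$\frac{\log(1+d\alpha^2)}{2\log(1+d\alpha c)},$$

and this limit tends to 0 with $\alpha$. A rule that keeps the loss below $\sqrt u$ must therefore reorthogonalize all but an arbitrarily small fraction of the steps $1,\dots,p-1$. At each of these steps the first sweep reduces the norm only by a factor of about $\sqrt{1+c^2}$, where $c>0$ is as small as we like.

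In particular, every L-criterion with $L>0$ and every K-criterion with $K>1$ skips all these steps when $c$ is small, and so lets the loss exceed $\sqrt u$. Full reorthogonalization keeps the loss at $O(R\varepsilon)$ on the same data, by Lemma 2.3 and Theorem 1.2 with $L=0$.

## Conclusion

For the QR-factorization of a numerically nonsingular matrix, the L-criterion is robust for every $L\le1$, with CGS as well as MGS. In the restarted Arnoldi method, no positive threshold is robust. For $L\le1$ and large $pL^2$, the worst-case amplification per restart is asymptotic to $L\sqrt p$ for MGS and to $L^2p$ for CGS. No other rule for choosing the second sweeps can guarantee both a loss below $\sqrt u$ and a fixed share of the savings of the L-criterion.

The lower bounds concern methods that do not correct the retained vectors. If the whole basis is orthonormalized again at each restart, Theorem 1.2 applies with $\eta=O(\varepsilon)$ in every cycle, and the guarantee of the L-criterion is restored.

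Our lower bounds are asymptotic in $u$: we have not estimated $u_0$ or $\delta$, and we report no experiments. The counterexample matrices are nonsymmetric, and it remains open whether some positive threshold is robust for the thick-restart Lanczos method.
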